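# Sampled Menu Repair: Exactly Strategy-Proof Multi-Bidder Auctions in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** GemNet [Wang et al., 2024] learns a menu for each bidder and then transforms the menus so that the bidders' choices never over-allocate an item. Its main theorem is that the resulting auction is exactly strategy-proof (SP). The transformation needs Lipschitz networks, solves a number of integer programs that is exponential in the numbers of bidders and items, and has no revenue guarantee. We give a transformation that is exactly SP and feasible for arbitrary networks, and whose revenue loss is bounded in terms of the incompatibility loss used in training. For additive bidders, at any fixed accuracy and normalized SoftMax temperature, it runs in time polynomial in the number of bidders, the number of items, and the menu size. Its bounds on samples, network evaluations, and normalized revenue loss do not depend on the number of items, even when item values are arbitrarily correlated. For unit-demand and general combinatorial bidders, it is polynomial in the number of bidders when the number of items is fixed.

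## 1 Introduction

Revenue-optimal auctions are well understood for one item [Myerson, 1981], but few cases with several items and several bidders have been solved. Automated mechanism design [Conitzer and Sandholm, 2002] therefore searches for good auctions by computation, and differentiable economics does so by training neural networks. RegretNet is flexible but only approximately strategy-proof (SP), while RochetNet is exactly SP but serves one bidder [Dütting et al., 2024]. Learned affine maximizers are SP but form a restricted family [Duan et al., 2023].

GemNet [Wang et al., 2024] offers each of $n$ bidders a menu of $K$ priced lotteries over $m$ items, computed from the other bids. Such an auction is SP provided that the bidders' choices can always be served together, a property called *menu compatibility*. Training makes violations rare, and a transformation applied afterwards must remove them. One would like this transformation to be:

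1. *exact*, so that compatibility holds at every bid profile;
2. *efficient*, so that it does not enumerate the value space; and
3. *revenue-preserving*, so that nearly compatible menus lose little.

The main theorem of Wang et al. [2024, Theorem 6] concerns the first property, for Lipschitz networks and additive or unit-demand bidders. Their transformation solves a mixed-integer program for each grid point of the other bidders' values, and there are exponentially many such points in $(n-1)m$. No bound on the lost revenue is given. Wang et al. [2025] identify the size of this grid as the remaining obstacle to multi-bidder combinatorial auctions.

**Our Contributions.** We give a transformation with all three properties. Scale values so that no bundle is worth more than 1, and let $\lambda$ be the SoftMax parameter used in training, in these units. Let $R$ be the revenue of the trained SoftMax choices at their truthful prices, ignoring supply, and let $\delta$ be their expected overload. For any networks and any independent priors, the transformation outputs an exactly SP, individually rational, and feasible auction with

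$$\mathbb E[\mathrm{Rev}]\ \ge\ \frac{R}{1+\varepsilon}-\varepsilon-W\delta .$$

The coefficient $W$ and the cost are bounded as follows (Theorem 8).

- For additive bidders, $W$ and the numbers of samples and network evaluations are at most $(2nK)^{c(\lambda,\varepsilon)}$, **whatever the number of items**. The remaining computation is linear in $m$.
- For unit-demand and general combinatorial bidders, these quantities are polynomial in $n$, $\lambda$, and $1/\varepsilon$ for each fixed $m$.

The transformation replaces the other bidders' reports by similar samples from their priors. It then scales bidder $i$'s menu by a factor that is safe for every sample that could stand in for $i$. This factor does not use $i$'s bid, so incentives are preserved.

The difficulty is to define "similar" without an $m$-dimensional grid. We label a valuation by the mistakes an online learner makes while predicting its values on $M$ random menus. There are at most $U$ mistakes, with $U$ independent of $m$. This gives roughly $M^U$ labels and an error probability of roughly $U/M$, which is too large for a union bound over labels.

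We resolve this by averaging over rapidly growing values of $M$. Each valuation changes its label at no more than $U$ of these levels. At every other level, its label belongs to a set small enough for the union bound. Moreover, any two bidders who are served have between them checked all bidders. Hence at most $2U$ levels are unchecked, however large $n$ is.

The result is a complexity guarantee, and we report no experiments. The exponent $c(\lambda,\varepsilon)$ is very large, so the revenue bound needs a very small $\delta$. The benchmark is the SoftMax rule that is trained, rather than its argmax version. We also change bundles as well as prices.

### 1.1 Additional related work

Guo et al. [2026] repair learned single-item and multi-unit auctions by fixing the other bids and solving integer programs over a bidder's own bid. Our scaling step has the same one-bidder-at-a-time form. Sun [2026] certifies compatibility and revenue for an explicit menu auction with two bidders and two uniform items. Jiang et al. [2026] compute upper bounds on optimal revenue. The transformations of Daskalakis and Weinberg [2012] and Conitzer et al. [2021] bound revenue loss, but deliver Bayesian incentive compatibility. We know of no earlier exact repair of multi-bidder menus that bounds revenue loss and runs in time polynomial in $n$ and $m$.

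Several ingredients are known. Huang and Kannan [2012] make SoftMax choices truthful through entropy-adjusted prices. Resampling a bid within its cell appears in Hartline and Lucier [2010], and Brustle et al. [2020] use it to obtain approximately SP auctions. Our labels use the perceptron argument [Novikoff, 1962], compression by mistakes [Floyd and Warmuth, 1995], and random stopping [Helmbold and Warmuth, 1995]. The growing levels are inspired by the strong and stable regularity lemmas [Alon et al., 2000; Malliaris and Shelah, 2014]. Our contribution is the multi-level check that turns these average-case tools into feasibility at every profile.

## 2 Preliminaries

**Sealed-Bid Auction.** A bundle is a vector $a$ in a convex set $A\subseteq[0,1]^d$. A valuation is a vector $v\in V\subseteq\mathbb R^d_{\ge0}$, and its value for $a$ is $v\cdot a\in[0,1]$. We treat three classes.

| Class | $d$ | Coordinates | $V$ | $A$ |
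|---|---|---|---|---|
| Additive | $m$ | items | $[0,1/m]^d$ | $[0,1]^d$ |
| Unit-demand | $m$ | items | $[0,1]^d$ | $\{a\ge0:\sum_e a_e\le1\}$ |
| Combinatorial | $2^m-1$ | nonempty sets of items | $[0,1]^d$ | $\{a\ge0:\sum_e a_e\le1\}$ |

Let $X\subseteq A^n$ consist of the marginals of lotteries over feasible allocations. In the first two classes, $X=\{(a_i)\in A^n:\sum_i a_i\le\mathbf 1\}$, using the Birkhoff–von Neumann theorem for unit demand. In every class, $X$ is compact and convex. It is also closed under lowering coordinates, because the seller can discard what a bidder wins. Serving a single bidder is always feasible, so convexity gives $A^n\subseteq nX$.

The valuations $v_i\sim F_i$ are independent across bidders, and $F=\prod_iF_i$. Each $F_i$ is arbitrary and is accessed only through samples. An auction maps bids $b\in V^n$ to bundles $g(b)\in X$ and payments $p_i(b)\ge0$. It is SP if truthful bidding always maximizes $v_i\cdot g_i-p_i$. It is individually rational (IR) if truthful utility is always nonnegative. As in GemNet, bidders are risk neutral.

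**Menu-Based Auction Design.** Bidder $i$'s menu $B_i(b_{-i})$ has $K$ elements $(\alpha^{(k)},\beta^{(k)})\in A\times\mathbb R$, one of which is $(0,0)$. We assume only that the menu functions are measurable. A menu that does not depend on $b_i$ is *self-bid independent*.

**Definition 1 [Menu compatibility; Wang et al., 2024].** Menus are compatible if, at every bid profile, the bidders' optimal bundles form a point of $X$.

Giving each bidder an optimal element of compatible, self-bid independent menus is SP [Hammond, 1979], since a misreport can only select another element of the same menu.

GemNet is trained with SoftMax choices. Bidder $i$'s weights and bundle are

$$z_i^{(k)}(b)=\frac{e^{\lambda(b_i\cdot\alpha^{(k)}-\beta^{(k)})}}{\sum_{k'}e^{\lambda(b_i\cdot\alpha^{(k')}-\beta^{(k')})}},\qquad x_i(b)=\sum_k z_i^{(k)}(b)\,\alpha^{(k)} .$$

For additive item values in $[0,v_{\max}]$, our unit of money is $mv_{\max}$. Thus $\lambda$ is $mv_{\max}$ times GemNet's parameter.

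Define the *load* and the *expected overload* by

$$\rho(b)=\min\{\tau\ge1:x(b)\in\tau X\},\qquad \delta=\mathbb E_{v\sim F}[\rho(v)-1].$$

For additive and unit-demand bidders, $\rho-1$ is the largest excess allocation of any item. Hence $\delta\le\mathcal L_{\mathrm{Incomp}}$, the population value of GemNet's incompatibility loss summed over items. GemNet's revenue objective is $\mathcal L_{\mathrm{Rev}}=\mathbb E\sum_{i,k}z_i^{(k)}\beta_i^{(k)}$.

We count real arithmetic operations, including $\exp$ and $\ln$, at unit cost. Samples and menu evaluations are counted separately.

## 3 The Sampled Menu Transformation Method

Sec. 3.1 makes the SoftMax choice exactly optimal for the bidder. Sec. 3.2 defines the transformation for any way of labeling valuations, and Sec. 3.3 constructs labels for additive bidders. Throughout, fix $\varepsilon\in(0,1]$ and set

$$\eta=\frac{\varepsilon}{16\lambda},\qquad \Gamma=\min\{n,e^{2\lambda}\}.$$

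Two valuations $v,v'$ *agree* on a menu if $|(v-v')\cdot\alpha|\le2\eta$ for every bundle $\alpha$ in it.

### 3.1 SoftMax Choices as a Menu

Given $B_i(b_{-i})$, let bidder $i$ buy any probability vector $z$ over its elements. She receives $\sum_kz^{(k)}\alpha^{(k)}$ and pays $\mathrm{KL}(z\,\|\,z_i(0,b_{-i}))/\lambda$. Call this the *soft menu*. Let $\pi_i(b)$ be the price of $z_i(b)$, and put

$$R=\mathbb E_{v\sim F}\sum_i\pi_i(v).$$

**Lemma 2 [Soft menus].**

1. The vector $z_i(b)$ is the unique optimal choice for valuation $b_i$, and $0\le\pi_i(b)\le b_i\cdot x_i(b)\le1$.
2. $R\ge\mathcal L_{\mathrm{Rev}}-n\ln K/\lambda$.
3. For all $v,v'\in V$, we have $x_i(v,b_{-i})\le e^{2\lambda}x_i(v',b_{-i})$ coordinatewise. If $v$ and $v'$ agree on $B_i(b_{-i})$, the factor $e^{2\lambda}$ can be replaced by $1+\varepsilon/2$.

*Proof.* (I) Fix $b_{-i}$ and write $z(v)=z_i(v,b_{-i})$. Let $u(v)=\lambda^{-1}\ln\sum_ke^{\lambda(v\cdot\alpha^{(k)}-\beta^{(k)})}$. Expanding the divergences shows that the utility of $z$ to valuation $v$ is

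$$\sum_kz^{(k)}\,v\cdot\alpha^{(k)}-\frac{\mathrm{KL}(z\|z(0))}{\lambda}=u(v)-u(0)-\frac{\mathrm{KL}(z\|z(v))}{\lambda}.$$

The unique maximizer is $z(v)$. Its utility $u(v)-u(0)$ is nonnegative because every $v\cdot\alpha^{(k)}\ge0$. Prices are nonnegative because divergences are.

(II) The price of $z$ equals $\sum_kz^{(k)}\beta^{(k)}-H(z)/\lambda+u(0)$, where the entropy satisfies $H(z)\le\ln K$. The null element gives $u(0)\ge0$. Sum over bidders and take expectations.

(III) Suppose $|(v-v')\cdot\alpha^{(k)}|\le\Delta$ for all $k$. The numerator and denominator of each weight then change by a factor of at most $e^{\lambda\Delta}$, so $z(v)\le e^{2\lambda\Delta}z(v')$. We can always take $\Delta=1$. Under agreement, $\Delta=2\eta$ gives $e^{\varepsilon/4}\le1+\varepsilon/2$. ∎

By the envelope theorem, no SP and IR payment rule for the choice rule $x$ charges more than $\pi$. This makes $R$ the natural benchmark.

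### 3.2 Resampling and Scaling as Menu Transformation

A *label system* consists of:

- integers $U\ge0$ and $L\ge\max\{1,4U\Gamma/\varepsilon\}$;
- positive integers $T_1,\dots,T_L\le T$; and
- for each bidder $j$ and *level* $t\in[L]$, a measurable map $c_j^t$ from $V$ to a finite set of labels.

Once the label system is fixed, draw fresh independent samples $y_{j,1},\dots,y_{j,T}\sim F_j$ for each bidder $j$. All of this happens before bids are submitted.

The *representative* $r_j^t$ of a bid $b_j$ is the first sample with the same level-$t$ label as $b_j$, if one exists. Level $t$ is *early* for $b_j$ if this sample exists and has index at most $T_t$. The bid is *covered* if it has a representative at every level and all but at most $U$ levels are early.

Bidder $i$'s *scale* $s_i$ is computed from $b_{-i}$ in three steps.

1. **Coverage.** If some $b_j$ with $j\ne i$ is not covered, set $s_i=0$ and stop. Otherwise form the test profiles
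$$q^{t,\ell}=(y_{i,\ell},\,r^t_{-i}),\qquad t\in[L],\ \ell\in[T].$$
2. **Agreement.** If there are $t\in[L]$, $\ell\le T_t$, and $j\ne i$ such that $b_j$ and $r_j^t$ do not agree on $B_j(q^{t,\ell}_{-j})$, set $s_i=0$ and stop.
3. **Load.** Set
$$s_i=\frac1{(1+\varepsilon)\max_{t\le L,\,\ell\le T}\rho(q^{t,\ell})}.$$

Step 2 uses only the first $T_t$ samples at level $t$, whereas step 3 uses all $T$.

If $s_i=0$, bidder $i$ is offered only $(0,0)$. Otherwise she makes one choice from the soft menu of each of $B_i(r^1_{-i}),\dots,B_i(r^L_{-i})$. Her bundles and prices are averaged and multiplied by $s_i$. By Lemma 2, the optimal outcome for bid $b_i$ is

$$g_i(b)=\frac{s_i}{L}\sum_{t=1}^Lx_i(b_i,r^t_{-i}),\qquad p_i(b)=\frac{s_i}{L}\sum_{t=1}^L\pi_i(b_i,r^t_{-i}).\tag{1}$$

### 3.3 Learning the Labels

For additive bidders, set

$$U=\lceil\eta^{-2}\rceil,\qquad L=\lceil4U\Gamma/\varepsilon\rceil,\qquad Z=\lceil3n^2L/\varepsilon\rceil,\qquad N_0=1.$$

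For $t=1,\dots,L$, define

$$T_t=ZN_{t-1},\qquad M_t=2UZT_t,\qquad N_t=(5KM_t)^U,\tag{2}$$

and let $T=ZN_L$. Draw a stopping time $h_t$ uniformly from $\{M_t,\dots,2M_t-1\}$ for each $t$. These times increase, since $M_{t+1}\ge2M_t$.

For each bidder $j$, independently draw $2M_L$ *probes* $w^1,w^2,\dots\sim F_{-j}$. To label a valuation $v$, start with the estimate $\hat v=0\in\mathbb R^m$ and read the probes in order. At probe $h$, repeat the following while some bundle of $B_j(w^h)$ satisfies $|(v-\hat v)\cdot\alpha^{(k)}|>\eta$:

- take the least such $k$, and let $\sigma$ be the sign of $(v-\hat v)\cdot\alpha^{(k)}$;
- replace $\hat v$ by $\hat v+\sigma\eta\,\alpha^{(k)}/m$, and write down the record $(h,k,\sigma)$.

The label $c_j^t(v)$ is the list of records with $h\le h_t$, and $c_j^0(v)$ is the empty list. Let $\hat v^t$ be the estimate after probe $h_t$.

**Lemma 3 [Labels].**

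1. Every $v\in V$ produces at most $U$ records.
2. Given the probes and stopping times, $c_j^t$ takes at most $N_t$ values. The label $c_j^t(v)$ determines $\hat v^t$ and all lower-level labels.
3. Fix $v$ and draw a fresh $w\sim F_{-j}$. The probability that $|(v-\hat v^t)\cdot\alpha|>\eta$ for some bundle $\alpha$ of $B_j(w)$ is at most $U/M_t$. This probability is over $w$, the probes, and $h_t$.

*Proof.* (I) The potential $m\|v-\hat v\|_2^2$ starts at most 1. Since $\|\alpha\|_2^2\le m$, an update with bundle $\alpha$ lowers it by

$$2\eta\,|(v-\hat v)\cdot\alpha|-\eta^2\|\alpha\|_2^2/m>\eta^2 .$$

The potential is nonnegative, so there are at most $\eta^{-2}$ updates.

(II) At level $t\ge1$ there are at most $4KM_t$ possible records. Hence there are at most $(4KM_t+1)^U\le N_t$ lists. Each record specifies its update, and lower-level labels are obtained by truncation.

(III) Condition on $h_t$ and the first $h_t$ probes. The fresh $w$ has the same law as probe $h_t+1$. The probability in question is therefore the probability that probe $h_t+1$ causes an update. For any probe sequence, at most $U$ probes cause updates. The time $h_t$ is independent of the probes and uniform on $M_t$ values. ∎

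## 4 Exact Strategy-Proofness

The results of this section hold for all three valuation classes, every label system, and every realization of the samples.

**Theorem 4 [General $n$-Bidder Menu Compatibility].** For every $b\in V^n$, the allocation $g(b)$ in Eq. (1) belongs to $X$.

*Proof.* Call bidder $j$ *served* if $s_j>0$. Each $g_j(b)$ lies in $A$, so the claim holds if at most one bidder is served. Otherwise fix two served bidders $i\ne i'$.

(I) Bidder $i$'s coverage check shows that every bid other than $b_i$ is covered. The check of $i'$ shows that $b_i$ is covered too. Thus $r^t=(r_1^t,\dots,r_n^t)$ is defined at every level.

Since $r_j^t$ is one of $j$'s samples, $r^t$ is a test profile of every bidder $j$. Step 3 gives

$$s_j\le\frac1{(1+\varepsilon)\rho(r^t)}\qquad\text{for all }j,t.\tag{3}$$

(II) Call a level *good* if it is early for both $b_i$ and $b_{i'}$. Both bids are covered, so at most $2U$ levels are not good.

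At a good level $t$, the profile $r^t$ is examined in the agreement checks of both $i$ and $i'$. The first check shows that $b_j$ and $r_j^t$ agree on $B_j(r^t_{-j})$ for all $j\ne i$. The second shows this for $j=i$. Hence all bidders agree with their representatives at a good level.

(III) Define $a^t\in A^n$ by $a^t_j=s_j\,x_j(b_j,r^t_{-j})$. At a good level, Lemma 2(3) and Eq. (3) give

$$a^t\le\frac{1+\varepsilon/2}{1+\varepsilon}\cdot\frac{x(r^t)}{\rho(r^t)} .$$

We have $x(r^t)/\rho(r^t)\in X$, and $X$ is downward closed. Therefore $a^t\in\frac{1+\varepsilon/2}{1+\varepsilon}X$.

At any level, the same argument with the factor $e^{2\lambda}$ gives $a^t\in\frac{e^{2\lambda}}{1+\varepsilon}X$. Also $a^t\in\frac n{1+\varepsilon}X$, because $A^n\subseteq nX$ and $s_j\le1/(1+\varepsilon)$. Thus $a^t\in\frac{\Gamma}{1+\varepsilon}X$.

(IV) The set $X$ is convex and contains 0, so

$$g(b)=\frac1L\sum_ta^t\ \in\ \frac{1+\varepsilon/2+2U\Gamma/L}{1+\varepsilon}\,X\ \subseteq\ X .$$

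The last inclusion uses $L\ge4U\Gamma/\varepsilon$. ∎

**Theorem 5 [Exact Strategy-Proofness].** The auction $(g,p)$ is feasible, SP, and IR, and its payments are nonnegative.

*Proof.* (I) The labeling maps and samples are fixed before bidding. The quantities $r^t_{-i}$ and $s_i$ depend only on them and on $b_{-i}$. Bidder $i$'s transformed menu is therefore self-bid independent.

(II) If $s_i=0$, her outcome is $(0,0)$ whatever she bids. Otherwise her utility is $s_i/L$ times the sum of her utilities in $L$ soft menus. By Lemma 2(1), a truthful bid maximizes every term, and each term has nonnegative utility and price.

(III) Theorem 4 gives feasibility. ∎

## 5 Revenue and Running Time

Let $v\sim F$ be independent of the label system and the samples, and suppose bidders report truthfully. For the analysis, extend each bidder's samples to an infinite independent sequence. Let $r_j^t$ be the first member of this sequence with label $c_j^t(v_j)$. This coincides with the actual representative whenever the latter exists. Coverage and the scales still refer to the first $T$ samples.

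**Lemma 6 [Resampling].** Condition on the label system and fix $t$.

1. The representative $r_j^t$ exists almost surely and has law $F_j$. The tuples consisting of $v_j$, bidder $j$'s samples, and her representatives are independent across $j$.
2. Let $S$ be a set of at most $N$ labels. The probability that $c_j^t(v_j)\in S$ and none of the first $T'$ samples shares this label is at most $N/T'$.

*Proof.* (I) Almost surely, $v_j$ lies in a label class $C$ of positive probability. Given $v_j\in C$, the first sample in $C$ has law $F_j(\cdot\mid C)$. Averaging over $C$ gives $F_j$. Each bidder's tuple depends only on her own valuation and samples, which gives independence.

(II) A label of probability $\mu$ contributes $\mu(1-\mu)^{T'}\le1/T'$. ∎

Let $\gamma_0$ be the maximum over $j$ of the probability that $v_j$ is not covered. For $t\ge1$, let $\gamma_t$ be the maximum over $j$ of the probability that $v_j$ and $r_j^t$ do not agree on $B_j(w)$, for a fresh $w\sim F_{-j}$. These probabilities, and the expectations below, include the randomness of the transformation.

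**Lemma 7 [Revenue loss].**

$$\mathbb E\sum_ip_i(v)\ \ge\ \frac R{1+\varepsilon}-n^2\Big(\gamma_0+\sum_{t=1}^LT_t\gamma_t\Big)-nLT\delta .$$

*Proof.* (I) Put $P_i=\frac1L\sum_t\pi_i(v_i,r^t_{-i})$ and $\bar s_i=(1+\varepsilon)s_i$. Both lie in $[0,1]$, so

$$p_i(v)=\frac{\bar s_iP_i}{1+\varepsilon}\ \ge\ \frac{P_i}{1+\varepsilon}-(1-\bar s_i).$$

By Lemma 6(1), $(v_i,r^t_{-i})$ has law $F$. Hence $\sum_i\mathbb EP_i=R$.

(II) Let $D_i$ be the event that step 1 or step 2 sets $s_i=0$. Step 1 does so with probability at most $n\gamma_0$.

For step 2, fix $t$, $\ell$, and $j\ne i$. Given the label system, $q^{t,\ell}_{-j}$ has law $F_{-j}$ and is independent of $(v_j,r^t_j)$. This test therefore fails with probability at most $\gamma_t$. A union bound gives

$$\Pr[D_i]\le n\Big(\gamma_0+\sum_tT_t\gamma_t\Big).$$

(III) Since $1-1/\tau\le\tau-1$ for $\tau\ge1$,

$$1-\bar s_i\le\mathbf 1_{D_i}+\sum_{t\le L}\sum_{\ell\le T}\big(\rho(q^{t,\ell})-1\big).$$

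Every $q^{t,\ell}$ has law $F$, so the double sum has expectation $LT\delta$. Summing over $i$ completes the proof. ∎

**Theorem 8 [Polynomial-Time, Revenue-Preserving Transformation].** Let $\lambda>0$ and $\varepsilon\in(0,1]$. Take any self-bid independent menu functions with $K$ elements, including the null element, and any independent priors. For every outcome of its random choices, the transformation outputs a feasible, SP, and IR auction. Its expected revenue is at least

$$\frac R{1+\varepsilon}-\varepsilon-W\delta,$$

where $W$ and the cost are bounded as follows.

**(a)** For additive bidders, use the labels of Sec. 3.3. There is a constant $c=c(\lambda,\varepsilon)$ such that $W$, the number of samples, and the number of menu evaluations are at most $(2nK)^c$. The remaining computation takes at most $m(2nK)^c$ operations. These bounds cover both preprocessing and running the auction.

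**(b)** For any of the three classes, use $N=\lceil8\lambda/\varepsilon\rceil^d$ grid cells as labels. Then $W$ and the number of samples are $O(n^3N/\varepsilon)$. Running the auction takes $O(n^4N/\varepsilon)$ menu evaluations and load computations.

*Proof.* Theorem 5 gives feasibility, SP, and IR. Set $W=nLT$. By Lemma 7, the revenue bound follows once we show

$$\gamma_0+\sum_tT_t\gamma_t\le\varepsilon/n^2.\tag{4}$$

Parts (I)–(III) prove (a), and part (IV) proves (b).

(I) *Agreement.* The valuations $v_j$ and $r_j^t$ have the same level-$t$ label, so they have the same estimate by Lemma 3(2). If they do not agree on a menu, this estimate errs by more than $\eta$ for at least one of them.

Each of the two has law $F_j$ conditional on the probes and stopping times. Lemma 3(3) therefore applies to each, and $\gamma_t\le2U/M_t$. By Eq. (2), $\sum_tT_t\gamma_t\le L/Z$.

(II) *Coverage.* Call level $t$ *quiet* for $v_j$ if $c_j^t(v_j)=c_j^{t-1}(v_j)$. By Lemma 3(1), at most $U$ levels are not quiet. By Lemma 3(2), a sample that matches $v_j$ at level $L$ matches it at every level. So if $v_j$ is not covered, one of two things happens: no sample matches it at level $L$, or some quiet level is not early.

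By Lemma 6(2), the first event has probability at most $N_L/T=1/Z$. At a quiet level $t$, the label lies in the range of $c_j^{t-1}$, which has at most $N_{t-1}$ members. Thus level $t$ is quiet but not early with probability at most $N_{t-1}/T_t=1/Z$.

It follows that $\gamma_0\le(L+1)/Z$. The left side of Eq. (4) is then at most $3L/Z\le\varepsilon/n^2$.

(III) *Cost.* Let $Q=10KUZ^2$. Eq. (2) gives $N_t=(QN_{t-1})^U$, and induction gives $N_t\le Q^{(2U)^t}$. Hence

$$T\le Q^{(2U)^L+1}.$$

Both $U$ and $L\le\lceil4Ue^{2\lambda}/\varepsilon\rceil$ are bounded in terms of $\lambda$ and $\varepsilon$ alone. Consequently $Q=O_{\lambda,\varepsilon}(Kn^4)$, and $T$ is polynomial in $n$ and $K$.

Preprocessing draws $nT$ samples and $2nM_L\le nT$ probes, and evaluates one menu per probe. Labeling a sample or a bid takes $O((M_L+U)Km)$ operations. Computing all scales and Eq. (1) takes $O(n^2LT)$ menu evaluations, each followed by $O(Km)$ operations. This proves (a).

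(IV) *Grid labels.* Take $U=0$, $L=1$, and $T_1=T=\lceil n^2N/\varepsilon\rceil$. Split the range of each coordinate into $\lceil1/(2\eta)\rceil=\lceil8\lambda/\varepsilon\rceil$ equal intervals. In each class, two valuations in the same cell differ by at most $2\eta$ on every bundle, so $\gamma_1=0$. Lemma 6(2) gives $\gamma_0\le N/T\le\varepsilon/n^2$, which is Eq. (4). There are $nT$ samples, and the auction uses $O(n^2T)$ menu evaluations and load computations. ∎

For combinatorial bidders, loads and lotteries can be computed by a linear program of size $O(n3^m)$. It uses flows through the states $(i,S)$, where $S$ is the set of items assigned to the first $i$ bidders. Thus part (b) takes polynomial time for each fixed $m$.

Combining Theorem 8 with Lemma 2(2) expresses the guarantee in terms of GemNet's two training losses.

**Corollary 9 [Training losses bound revenue].** For additive or unit-demand bidders, the transformed auction has expected revenue at least

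$$\frac{\mathcal L_{\mathrm{Rev}}-n\ln K/\lambda}{1+\varepsilon}-\varepsilon-W\,\mathcal L_{\mathrm{Incomp}} .$$

This form is useful when $\lambda$ is large compared with $n\ln K$. Otherwise one can use $R$ directly as the training objective, since each $\pi_i$ is differentiable in the menu.

## 6 Closing Remarks

We have shown that learned menus can be made exactly compatible without Lipschitz bounds or integer programs, and with a bound on the revenue lost. For additive bidders at fixed $\lambda$ and $\varepsilon$, the cost is polynomial in the size of the auction, and the weight needed on the incompatibility loss does not grow with the number of items.

The same labels handle some complementarities. Fix a family $E$ of nonempty item sets, and let $v(S)=\sum_{e\in E,\,e\subseteq S}\omega_e$ with $\omega_e\in[0,1/|E|]$. Represent a bundle by the probabilities that it contains each $e\in E$. Lemma 3 then holds with $|E|$ in place of $m$. The bounds of Theorem 8(a) on revenue, samples, and menu evaluations carry over, although computing loads may be expensive.

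Three questions remain open here. Can unit-demand menus be repaired in time polynomial in $m$? How far can the exponent $c(\lambda,\varepsilon)$ be reduced? Is there a guarantee independent of $m$ for argmax choices?
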